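# Simultaneous Improvement of Norm-Based Dissimilarities by Pre-smoothing: The Critical Exponent 5/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy curves are often smoothed once and then compared under many different dissimilarities. We ask when a single pre-smoothing can lower the mean squared error of the estimate of $\|\mu_i-\mu_j\|^\alpha$ for every norm, every pair of curves, and every value of the signals $\mu_i$. For normal errors with known nonsingular covariance and at least two measurement points, we prove that this is possible if and only if $\alpha>5/3$. For $\alpha\ge2$, an explicit Stein-type shrinkage of the curves toward their average succeeds for every sample size and grid. For $0<\alpha\le5/3$, any procedure that never increases the risk must reproduce the observed differences up to sign.

With suitable constants, the positive result extends to all errors with nonsingular covariance and finite fourth moments, and it tolerates moderate misspecification of the covariance. The gain from so general a rule is modest in large data sets. For normal errors we also give a blockwise version that smooths within curves, and we permit stronger shrinkage for quadratic dissimilarities of large effective rank.

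KEY WORDS: Admissibility; Dissimilarity measures; Distance methods; Functional data; Plug-in estimation; Stein estimation.

## 1 Introduction

Cluster analysis, multidimensional scaling and statistical matching all begin with dissimilarities, and for curves there are many to choose from. An analyst may compare curves in $L_2$, in $L_1$, by their largest gap, or through their derivatives. Smoothing usually comes before this choice. Its justification should therefore not depend on the choice.

Hitchcock, Casella and Booth (2006) gave pre-smoothing a decision-theoretic basis. For independent normal errors, they showed that James–Stein shrinkage of the difference of two curves improves the estimate of their squared $L_2$ distance. They also gave a large-grid result for dependent errors and examined heavy tails by simulation. Their theorems concern one metric. Each difference is shrunk separately, so the improved values need not be the distances among any one set of smoothed curves. Under dependence, moreover, their estimator cannot dominate for all signals unless the smoothing matrix commutes with the covariance (Appendix C).

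We study the full question: can one set of smoothed curves be better than the observed curves for every norm and every pair? There is reason for doubt. The Stein effect lowers a sum of risks, and no estimator of a normal mean improves each coordinate separately, because each observed coordinate is admissible. Here every risk must fall separately, even for a dissimilarity that depends on a single measurement point.

The answer depends on the power $\alpha$ to which the norm is raised. For normal errors with known nonsingular covariance and at least two measurement points, simultaneous improvement is possible exactly when $\alpha>5/3$. Thus all squared distances can be improved at once, and all unsquared distances cannot. The threshold does not depend on the number of curves, the grid, or the covariance.

Earlier work addresses different problems. For a single squared Euclidean distance, the problem is that of estimating a noncentrality parameter (Saxena and Alam 1982; Chow 1987). Koltchinskii and Zhilova (2021) estimate general smooth functionals by corrections tailored to the functional. Zhang, Wahba and Yuan (2016) and Peterfreund and Gavish (2021) use shrinkage to recover a Euclidean distance matrix or configuration under an aggregate loss. Hwang (1985) and Abu-Shanab, Kent and Strawderman (2012) study domination for many losses at once, with the mean itself as the target. We know of no earlier result on simultaneous domination for all norms of the mean, or on a critical exponent for it.

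Section 2 sets out the model and the class of dissimilarities. Section 3 treats normal errors, and Section 4 treats general errors and all exponents above $5/3$. Section 5 proves the converse. Section 6 covers blockwise smoothing and the size of the gain, and Section 7 is a discussion. Technical details are in the appendices.

## 2 A Class of Dissimilarity Measures for Functional Data

We observe $N\ge2$ curves on a grid of $n$ points,
$$y_i=\mu_i+\varepsilon_i\in\mathbb R^n,\qquad i=1,\dots,N,$$
with mean-zero errors and unrestricted signals. Differences among curves depend only on the centered configurations
$$X=(y_1-\bar y,\dots,y_N-\bar y),\qquad \theta=(\mu_1-\bar\mu,\dots,\mu_N-\bar\mu).$$
These lie in a space $\mathcal C$ of dimension $p=(N-1)n$.

Fix a nonsingular working covariance for $X$ on $\mathcal C$, and let $|\cdot|$ be its Mahalanobis norm. For independent curves with working covariance $\Sigma$, this is
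$$|X|^2=\sum_i(y_i-\bar y)'\Sigma^{-1}(y_i-\bar y).$$
We identify $\mathcal C$ with $\mathbb R^p$ through coordinates that are orthonormal for $|\cdot|$. If the errors are jointly normal and the working covariance is correct, then $X\sim N(\theta,I_p)$. This covers independent errors, Ornstein–Uhlenbeck errors, unequal variances and dependence between curves.

Let $\mathcal D_\alpha$ be the class of all functions
$$d(\theta)=\Psi(\|\theta\|^\alpha),$$
where $\|\cdot\|$ is a nonzero seminorm on $\mathcal C$ and $\Psi$ is convex and strictly increasing on $[0,\infty)$. The class grows as $\alpha$ decreases. Already $\mathcal D_2$ contains the square, and every higher power, of each of the following:

- the discretized $L_q$ distance between two curves for $1\le q\le\infty$, and its weighted and derivative-based versions;
- the complete-linkage, average-linkage or centroid distance between two given groups, in any norm;
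- the total distance in a given matching;
- the root of the within-cluster sum of squares of a given partition;
- the root of the sum of the $k$ largest eigenvalues in classical multidimensional scaling.

Our pre-smoother is
$$\tilde\mu_i=\bar y+\lambda(y_i-\bar y),\qquad \lambda=\left(1-\frac{a}{b+|X|^2}\right)^{1/2},\qquad 0<a\le b.\tag{1}$$
Apart from the square root, this factor is that of Stein (1956). The observed-data and smoothed-data estimators of $d(\theta)$ are $d(X)$ and $d(\lambda X)$. We say that the pre-smoother *improves* $d$ if
$$E[d(\lambda X)-d(\theta)]^2<E[d(X)-d(\theta)]^2$$
at every $\theta$ for which the right side is finite. We write $G$ for the right side minus the left side.

**Lemma 1** *Let $0\le\lambda<1$ be any random factor, let $X$ have nonsingular covariance, and let $E|X|^{2\alpha}<\infty$. To show that every member of $\mathcal D_\alpha$ is improved, it suffices to show $G>0$ when $d=\|\cdot\|^\alpha$ and $\|\theta\|>0$.*

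**Proof of Lemma 1:** If $\|\theta\|=0$, then $d(\theta)\le d(\lambda X)\le d(X)$, and the last inequality is strict with positive probability.

Otherwise put $w_0=\|\theta\|^\alpha$, and let $\Psi'$ be the right derivative, so that $\Psi'(w_0)>0$. Convexity gives, on either side of $w_0$,
$$\{\Psi(w)-\Psi(w_0)\}\Psi'(w)\ge\Psi'(w_0)^2(w-w_0).$$
Integrate from $\|\lambda X\|^\alpha$ to $\|X\|^\alpha$. The reduction in loss for $d$ is at least $\Psi'(w_0)^2$ times the reduction for $\|\cdot\|^\alpha$. □

## 3 Case I: Normal Errors

### 3.1 Dissimilarity Estimation with Known Covariance

**Theorem 1** *Let $X\sim N(\theta,I_p)$ with $p\ge1$. If $0<a\le2$ and $b\ge16$, then (1) improves every $d\in\mathcal D_2$. If $a>2$, this conclusion fails for every $b\ge a$.*

**Proof of Theorem 1:** By Lemma 1, a rotation, and a rescaling of the seminorm, we may take $d=\|\cdot\|^2$, $\theta=te_1$ and $\|\theta\|=t>0$. Put
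$$U=X_1\sim N(t,1),\qquad W=|X|^2-U^2,\qquad B=b+W,\qquad \epsilon=1-\lambda^2=\frac a{B+U^2}.$$
With $F=\|X\|^2$, the reduction in loss is
$$(F-t^2)^2-\{(1-\epsilon)F-t^2\}^2=\frac{\epsilon}{2-\epsilon}\Big[\{(2-\epsilon)F-t^2\}^2-t^4\Big].$$
Replacing the braces on the right by their positive part gives a lower bound that is convex and nondecreasing in $F$.

Given $(U,W)$, the quantity $\epsilon$ is fixed and $X$ has mean $Ue_1$. Hence $E(F\mid U,W)\ge\|Ue_1\|^2=U^2$, and Jensen's inequality lets us replace $F$ by $U^2$ in the lower bound. With $w=U^2/(B+U^2)$, the result is
$$G\ge E\big[2aw(U^2-t^2)-a^2w^2\big]-E\Big[\frac{\epsilon}{2-\epsilon}\{t^2-(2-\epsilon)U^2\}_+^2\Big].\tag{2}$$
The seminorm no longer appears. We bound the two terms conditionally on $W$, which is independent of $U$.

Apply Stein's (1981) identity to $w\,(U+t)(U-t)$. The first term of (2) equals
$$E[2aw-a^2w^2]+4aB\,E\frac{U^2+tU}{(B+U^2)^2}.\tag{3}$$
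Since $a\le2$, we have $2aw-a^2w^2\ge2aw(1-w)$. So (3) is at least
$$aB\,E\frac{6U^2+4tU}{(B+U^2)^2}.$$
The weight $E(6U^2+4tU\mid U^2)$ is nonnegative and has expectation $10t^2+6$. The weighted mean of $U^2$ is
$$\frac{10t^4+48t^2+18}{10t^2+6}\le t^2+5.$$
The function $x\mapsto(B+x)^{-2}$ is convex and decreasing. By Jensen's inequality, (3) is therefore at least $10aBt^2/(B+t^2+5)^2$.

For the second term of (2), note that $\epsilon\le a/b\le1/8$, so $2-\epsilon\ge16/9$. Also
$$\big(t^2-\tfrac{16}9U^2\big)_+\le\tfrac83t\big(\tfrac34t-U\big)_+,$$
and, with $\varphi$ the standard normal density,
$$E\big(\tfrac34t-U\big)_+^2=\int_0^\infty s^2\varphi(s+t/4)\,ds\le\tfrac12e^{-t^2/32}.$$
Using $\epsilon\le a/B$, the second term is at most $2at^2e^{-t^2/32}/B$. Averaging over $W$ gives
$$G\ge E\left[\frac{2at^2}{B}\left\{\frac{5B^2}{(B+t^2+5)^2}-e^{-t^2/32}\right\}\right].\tag{4}$$

The function $\{(t^2+21)/16\}^2e^{-t^2/32}$ is largest at $t^2=43$, where it equals $16e^{-43/32}<4.2$. For any $B>0$, the braces in (4) are thus at least
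$$\left(\frac{16}{t^2+21}\right)^2\big\{5\min(1,B/16)^2-4.2\big\}.\tag{5}$$
Here $B\ge16$, so $G>0$.

Finally, for $d(\theta)=\theta_1^2$ and $\theta=te_1$, the gain is exactly (3) averaged over $W$. It tends to $2a-a^2$ as $t\to\infty$, which is negative if $a>2$. □

### 3.2 Extension to Unknown $\sigma^2$

**Theorem 2** *Let $X\sim N(\theta,\sigma^2I_p)$ with $p\ge30$. Let $S^2/\sigma^2\sim\chi^2_\nu$ be independent of $X$, and put $\hat\sigma^2=S^2/(\nu+2)$. If $0<a\le2$ and $b\ge16$, then (1), with $|X|^2/\hat\sigma^2$ in place of $|X|^2$, improves every $d\in\mathcal D_2$ for every $\sigma^2>0$.*

**Proof of Theorem 2:** We may take $\sigma=1$. Put $V=\hat\sigma^2$. Given $V$, the constants $a,b$ become $aV,bV$, so $B=bV+W$ and still $\epsilon\le1/8$.

Now $E[V(V-1)]=0$, and $w$ decreases in $V$. Hence $E[V^2w^2]\le E[Vw^2]$, and
$$E[2aVw-a^2V^2w^2]\ge E[2aVw(1-w)].$$
It follows as before that (4) holds with $aV$ in place of $a$.

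The braces in (5) are at least the nondecreasing function
$$\xi(W)=0.8-\tfrac58(16-W)_+.$$
So it suffices to show $E[\xi(W)/(bV+W)\mid V]>0$. Weighting the $\chi^2_{p-1}$ law of $W$ by $1/W$ gives the $\chi^2_k$ law, with $k=p-3\ge27$. The remaining factor $W/(bV+W)$ is positive and increasing, so it is nonnegatively correlated with $\xi(W)$. We therefore need only $E\xi(\chi^2_k)>0$. From $(16-x)_+\le(x-k)^2/\{4(k-16)\}$,
$$E\xi(\chi^2_k)\ge0.8-\frac58\cdot\frac{k}{2(k-16)}\ge0.8-\frac58\cdot\frac{27}{22}>0.\qquad\square$$

## 4 Case II: General Errors and a Misspecified Covariance

We now lower the exponent and drop normality. We also allow the true covariance to differ from the working one. The expansion for large $b$ follows Stein (1956) and James and Stein (1961). The additional task is to make it uniform over all seminorms.

**Theorem 3** *Let $5/3<\alpha\le2$. Let $X=\theta+Z$, where $EZ=0$, $E|Z|^4\le M$, and the eigenvalues of $\Omega=\operatorname{Cov}Z$ lie in $[\gamma,\kappa\gamma]$ with $\gamma>0$. Suppose that*
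$$0<a<2\gamma\,\big(3\alpha-3-\kappa^{1/2}-\kappa^{-1/2}\big).\tag{6}$$
*Then there is a $b_0$, depending only on $(\alpha,a,\gamma,\kappa,M)$, such that (1) improves every $d\in\mathcal D_\alpha$ whenever $b\ge b_0$. If the working covariance is correct, (6) reads $0<a<2(3\alpha-5)$.*

**Proof of Theorem 3:** By Lemma 1, take $d=\|\cdot\|^\alpha$ and $\|\theta\|=1$. Put $w=\|X\|^\alpha$, $\epsilon=1-\lambda^\alpha$ and $\eta=\epsilon(1-\epsilon)$. The reduction in loss is
$$(w-1)^2-\{(1-\epsilon)w-1\}^2=2\eta\,w(w-1)-\epsilon^2+\epsilon^2(w-1)^2.$$

Choose a supporting functional $\ell$, so that $\ell'\theta=1$ and $\|x\|\ge\ell'x$ for all $x$. With $\xi=\ell'Z$, we have $\|X\|\ge1+\xi$. Hence
$$w(w-1)\ge g(\xi):=\big\{(1+\xi)_+^\alpha-\tfrac12\big\}_+^2-\tfrac14.$$
The function $g$ is convex, with $g(0)=0$, $g'(0)=\alpha$ and $g''(0)=\alpha(3\alpha-1)$.

By (6), we can fix $k<3\alpha-1$ and then $K\ge1$ such that
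$$\gamma(k-2-\kappa^{1/2}-\kappa^{-1/2})>a/2,\qquad kK\gamma>4\kappa\gamma+a/2.\tag{7}$$
For some $\delta>0$,
$$2g(\xi)\ge\alpha\{2\xi+k\min(\xi^2,\delta|\xi|)\}\quad\text{for all }\xi.$$
This holds for $|\xi|\le\delta$ by Taylor's theorem, and beyond that by convexity. Therefore
$$G\ge2\alpha\,\ell'E[\eta Z]+\alpha k\,E[\eta\min(\xi^2,\delta|\xi|)]-E\epsilon^2.\tag{8}$$

Define
$$R^2=b+|\theta|^2,\qquad u=\theta/R,\qquad \tau=\frac{R^2}{b+|X|^2},\qquad \epsilon_0=\frac{\alpha a}{2R^2}.$$
Write $\ell=Lv/R$ with $|v|=1$. Then $|u|\le1$, $Lv'u=1$ and $L\ge1$. In what follows $b\to\infty$, and remainders are uniform in $\theta$, the seminorm and the error law.

The map $x\mapsto(b+|x|^2)^{1/2}$ is 1-Lipschitz, so
$$|\sqrt\tau-1|\le|Z|/\sqrt b,\qquad \sqrt\tau/R\le1/\sqrt b.\tag{9}$$
Both $\epsilon$ and $\eta$ have the form $\epsilon_0\tau\{1+O(\tau/R^2)\}$. By (9) and the moment bound, $E\epsilon^2=\epsilon_0^2\{1+o(1)\}$.

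Next, $R(\tau-1)=-\tau(2u'Z+|Z|^2/R)$ and $EZ=0$. Thus
$$\frac R{\epsilon_0}E[\eta Z]=-2\Omega u+O\Big(E\Big[|\tau-1||Z|^2+\frac{\tau|Z|^3}R+\frac{\tau^2|Z|}R\Big]\Big).$$
By (9), the remainder is $O(b^{-1/2})$. No moment above the fourth is used.

On the event $|Z|\le b^{1/4}$ we have $\eta=\epsilon_0\{1+o(1)\}$. For large $b$ we also have $K|v'Z|/R\le\delta$ there, so that
$$\min(\xi^2,\delta|\xi|)\ge L\min(L,K)(v'Z)^2/R^2.$$
The complementary event contributes at most $M/\sqrt b$ to $E(v'Z)^2$. Substituting these three estimates in (8) gives
$$\frac{R^2G}{\alpha\epsilon_0}\ge kL\min(L,K)\,v'\Omega v-4L\,v'\Omega u-\frac a2-o(1)L.\tag{10}$$

If $L>K$, the right side of (10) is at least $L\{kK\gamma-4\kappa\gamma-a/2-o(1)\}$. By (7), this is positive for large $b$.

Suppose $L\le K$. The symmetric part of $v(\Omega v)'$ has largest eigenvalue $(v'\Omega v+|\Omega v|)/2$. Hence
$$4L\,v'\Omega u=4L^2(v'u)(u'\Omega v)\le2L^2(v'\Omega v+|\Omega v|).$$
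The matrix $(\Omega-\gamma I)(\kappa\gamma I-\Omega)$ is positive semidefinite, which gives Kantorovich's inequality
$$(1+\kappa)\gamma\,v'\Omega v\ge|\Omega v|^2+\kappa\gamma^2\ge2\kappa^{1/2}\gamma|\Omega v|.$$
So the right side of (10) is at least $\gamma(k-2-\kappa^{1/2}-\kappa^{-1/2})-a/2-o(1)K$. By (7), this too is positive for large $b$. □

Inequality (10) shows where $5/3$ comes from. The curvature of the dissimilarity contributes up to $3\alpha-1$ in favor of shrinkage. The dependence of $\lambda$ on the data costs $4$.

Theorem 3 covers independent $t$ errors with more than four degrees of freedom. With four or fewer, the observed squared $L_2$ distance has infinite risk.

It also covers Ornstein–Uhlenbeck errors with known $\sigma^2$ and an unknown pull parameter $\beta\in[\beta_1,\beta_2]$. The spectral density at frequency $x$ is proportional to $\sigma^2/(\beta^2+x^2)$. On any grid, therefore,
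$$\Sigma_{\beta_2}\preceq\Sigma_\beta\preceq(\beta_2/\beta_1)^2\Sigma_{\beta_2}.$$
For independent curves, $\alpha=2$ and working covariance $\Sigma_{\beta_2}$, condition (6) can be met whenever $\beta_2/\beta_1<(3+\sqrt5)/2$.

## 5 No Improvement at or Below the Exponent 5/3

The bound $5/3$ cannot be lowered by choosing another smoother. The next theorem assumes no linearity, equivariance or shrinkage.

**Theorem 4** *Let the errors be jointly normal with a fixed nonsingular covariance. Let $n\ge2$, $0<\alpha\le5/3$ and $i\ne j$. Let $\tilde\mu_i,\tilde\mu_j$ be any measurable, possibly randomized, $\mathbb R^n$-valued functions of all the data. Suppose that*
$$E\big(\|\tilde\mu_i-\tilde\mu_j\|^\alpha-\|\mu_i-\mu_j\|^\alpha\big)^2\le E\big(\|y_i-y_j\|^\alpha-\|\mu_i-\mu_j\|^\alpha\big)^2\tag{11}$$
*for all signals and all norms $\|x\|=(x'Ax)^{1/2}$ with $A$ positive definite. Then $\tilde\mu_i-\tilde\mu_j=\pm(y_i-y_j)$ almost surely.*

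**Corollary 1** *For jointly normal errors with known nonsingular covariance, $n\ge2$ and $\alpha>0$, a pre-smoother that improves $\|\mu_i-\mu_j\|^\alpha$ for all norms and all pairs exists if and only if $\alpha>5/3$.*

The corollary combines Theorems 1, 3 and 4. The proof of Theorem 4 plays three seminorms against one another. The first forces shrinkage on average, and the second forces that shrinkage to decay slowly. The third forbids slowly decaying shrinkage.

We need three lemmas, proved in Appendices A and B. Below, $I_\alpha$ is the modified Bessel function, and $c,C$ are positive constants that may change from line to line. The standard Bessel formulas we use are in Watson (1944).

**Lemma 2** *Let $0<\alpha\le2$. Suppose that $\int_0^\infty|g(r)|e^{rt}dr<\infty$ and $\int_0^\infty g(r)I_\alpha(rt)dr\ge0$ for all $t>0$. Then, with $C$ free of $t$,*
$$\int_0^\infty g(r)I_0(rt)\,dr\ge\int_0^\infty g(r)I_\alpha(rt)\,dr-C.$$

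**Lemma 3** *Let $T$ have a gamma distribution, and let $h$ be positive and continuous on $(0,\infty)$. If $h(s)\ge E[h(s-T);T<s]$ for all large $s$, then $\inf_{s\ge1}h(s)>0$.*

**Lemma 4** *Let $0<\alpha\le5/3$ and $q=(\alpha-1)/2$. No twice continuously differentiable $f$ satisfies, for all large $t$, both $f(t)\ge ct^{-\alpha}$ and*
$$f'+\frac qt(f+f'')\ge\frac{t^{1-\alpha}}{4\alpha}f^2-Ct^{\alpha-5}.\tag{12}$$

**Proof of Theorem 4:**

*Step 1: Reduction to the plane.* By Fatou's lemma, (11) extends to positive semidefinite $A$. After a linear change of coordinates, $y_i-y_j$ has identity covariance.

Stack the data in a vector $Y$ with covariance $V$. In this proof, let $X=LY$ denote any two coordinates of $y_i-y_j$, and let $\zeta$ denote the same coordinates of $\tilde\mu_i-\tilde\mu_j$. Restrict the signals to $EY=VL'\theta$ with $\theta\in\mathbb R^2$. Then $X$ is bivariate normal with mean $\theta$ and identity covariance. The residual $Y-VL'X$ is independent of $X$, and its law is free of $\theta$. Thus $\zeta$ is a randomized estimator based on $X$.

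It suffices to show $\zeta=\pm X$ almost surely. All signals give the same null sets. The signs for overlapping pairs of coordinates must agree, because the coordinates of $y_i-y_j$ are almost surely nonzero.

Replace $\zeta(X)$ by $O'\zeta(OX)$, where $O$ is an independent uniform rotation. This preserves (11), and the conclusion for the new estimator implies it for the old one. In complex notation we now have
$$X=re^{\mathrm i\omega},\qquad \zeta=\rho e^{\mathrm i\vartheta}X,\qquad\rho\ge0,$$
where the conditional law of $(\rho,\vartheta)$ given $X$ depends only on $r$. Take $\theta=(t,0)$ with $t>0$, and define
$$\epsilon(r)=1-E(\rho^\alpha\mid r),\qquad dm=r^{1+\alpha}e^{-r^2/2}dr.$$
The density of $r$ is $re^{-(r^2+t^2)/2}I_0(rt)$. The risk for the Euclidean norm is finite, so $\int\epsilon^2r^\alpha e^{rt}dm<\infty$ for all $t$. By the Cauchy–Schwarz inequality, $\int|\epsilon|e^{rt}dm<\infty$ as well. These bounds justify the interchanges of integration below.

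*Step 2: Shrinkage on average.* Given $r$, functions of $\omega$ with period $\pi$ are averaged against a density proportional to $k(\omega)=\cosh(rt\cos\omega)$. Let $F$ be a function of $|\cos\omega|$. The substitution $\omega\mapsto-\omega-\vartheta$ gives
$$\int_0^{2\pi}\{F(\omega+\vartheta)-F(\omega)\}k(\omega)\,d\omega=-\frac12\int_0^{2\pi}\{F(\omega+\vartheta)-F(\omega)\}\{k(\omega+\vartheta)-k(\omega)\}\,d\omega.$$
Since $k$ increases strictly with $|\cos\omega|$, the choices $F=|\sin\omega|^{2\alpha}$ and $F=|\cos\omega|^\alpha$ yield
$$E|\zeta_2|^{2\alpha}\ge E[\rho^{2\alpha}|X_2|^{2\alpha}],\qquad E|\zeta_1|^\alpha\le E[\rho^\alpha|X_1|^\alpha].\tag{13}$$
The first inequality is strict unless $\rho\sin\vartheta=0$ almost surely.

For the seminorm $|x_2|$, (11) says $E|\zeta_2|^{2\alpha}\le E|X_2|^{2\alpha}$. With (13) and $E(\rho^{2\alpha}\mid r)\ge(1-\epsilon)^2$, this gives $E[(2\epsilon-\epsilon^2)|X_2|^{2\alpha}]\ge0$. By Poisson's formula, $\int_0^{2\pi}|\sin\omega|^{2\alpha}e^{x\cos\omega}d\omega$ is a constant multiple of $x^{-\alpha}I_\alpha(x)$. Hence
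$$\Phi(t):=\int\epsilon\,I_\alpha(rt)\,dm\ \ge\ \tfrac12\Phi_2(t),\qquad\text{where }\Phi_2(t):=\int\epsilon^2I_\alpha(rt)\,dm.\tag{14}$$

*Step 3: The shrinkage decays slowly.* Suppose that $\epsilon$ is not zero almost everywhere. Then $\Phi$ is positive and continuous, and $\Phi_2(t)$ grows at least exponentially.

For the Euclidean norm, (11) and Jensen's inequality give $E[(2\epsilon-\epsilon^2)r^{2\alpha}]\ge2t^\alpha E[\epsilon r^\alpha]$. By (14) and Lemma 2,
$$\int\big(\epsilon-\tfrac12\epsilon^2\big)r^\alpha I_0(rt)\,dm\ge t^\alpha\int\epsilon\,I_0(rt)\,dm\ge t^\alpha\Phi(t)-Ct^\alpha.\tag{15}$$
Regard each term as a function of $s=t^2/2$, and put $H(s)=t^\alpha\Phi(t)$. Consider the positive operator
$$(\mathcal Jg)(s)=\frac1{\Gamma(\alpha)}\int_0^s(s-x)^{\alpha-1}g(x)\,dx.$$
Termwise integration of the power series shows that $\mathcal J$ sends $r^\alpha I_0(rt)$ to $t^\alpha I_\alpha(rt)$. Applying $\mathcal J$ to (15) gives
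$$H(s)-\tfrac12t^\alpha\Phi_2(t)\ge(\mathcal JH)(s)-Ct^{3\alpha}.$$
By the growth of $\Phi_2$, we have $H\ge\mathcal JH$ for all large $s$. This is the hypothesis of Lemma 3 for $h(s)=e^{-s}H(s)$, with $T$ of shape $\alpha$ and scale one. Consequently
$$e^{-t^2/2}\Phi(t)\ge ct^{-\alpha}\quad\text{for all large }t.\tag{16}$$

*Step 4: Passage to one coordinate.* Put $\Delta=|X_1|^\alpha-|\zeta_1|^\alpha$ and $f(t)=E\Delta$. By (13),
$$f(t)\ge E[\epsilon|X_1|^\alpha]=e^{-t^2/2}\int\epsilon\,P(rt)\,dm,\qquad P(x)=\frac1{2\pi}\int_0^{2\pi}|\cos\omega|^\alpha e^{x\cos\omega}d\omega.$$
By Laplace's method, $P(x)$ and $I_\alpha(x)$ both equal $e^x(2\pi x)^{-1/2}\{1+O(1/x)\}$ as $x\to\infty$. Thus $|P-I_\alpha|\le CI_\alpha(x)/x$ for $x\ge1$, and $|P-I_\alpha|\le C$ for $x<1$. Using $C|\epsilon|/x\le\epsilon^2/4+C^2/x^2$, we obtain
$$\int\epsilon\,P(rt)\,dm\ge\Phi(t)-\tfrac14\Phi_2(t)-C\int_{rt\ge1}(rt)^{-2}I_\alpha(rt)\,dm-C.$$
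The first two terms sum to at least $\Phi(t)/2$, by (14). The last integral, multiplied by $e^{-t^2/2}$, is at most
$$C\int_{rt\ge1}(rt)^{-5/2}r^{1+\alpha}e^{-(r-t)^2/2}dr=O(t^{\alpha-4}).$$
Since $\alpha<2$, (16) now gives $f(t)\ge ct^{-\alpha}$ for all large $t$.

*Step 5: The contradiction.* For the seminorm $|x_1|$, (11) says
$$E\Delta^2\le2E[\Delta(|X_1|^\alpha-t^\alpha)].$$
Write $X_1=t+Z$. Then
$$|X_1|^\alpha-t^\alpha=\alpha t^{\alpha-1}Z+\tfrac12\alpha(\alpha-1)t^{\alpha-2}Z^2+R,\qquad|R|\le Ct^{\alpha-3}|Z|^3.$$
The conditional law of $\Delta$ given $X_1$ does not involve $t$. Hence $f$ is smooth, $E[\Delta Z]=f'$ and $E[\Delta Z^2]=f+f''$. Since $2E[\Delta R]\le\frac12E\Delta^2+2ER^2$ and $E\Delta^2\ge f^2$,
$$2\alpha t^{\alpha-1}f'+\alpha(\alpha-1)t^{\alpha-2}(f+f'')\ge\tfrac12f^2-Ct^{2\alpha-6}.$$
This is (12). Together with Step 4, it contradicts Lemma 4.

Therefore $\epsilon=0$ almost everywhere. The Euclidean risk of $\zeta$ then exceeds that of $X$ by $E[r^{2\alpha}\operatorname{Var}(\rho^\alpha\mid r)]$, so $\rho=1$ almost surely. By (11) for $|x_2|$, the first inequality of (13) must now be an equality. Hence $\sin\vartheta=0$ and $\zeta=\pm X$. □

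## 6 Blockwise Smoothing and the Size of the Improvement

Rule (1) treats all features of a curve alike. For dissimilarities that add over blocks of basis coefficients, each block can have its own factor.

**Theorem 5** *Split $X\sim N(\theta,I_p)$ into orthogonal blocks $X_{(k)}$, and let $d(\theta)=\sum_k\|\theta_{(k)}\|_k^2$ for nonzero seminorms $\|\cdot\|_k$. Shrink one or more blocks by the factors $\{1-a_k/(b_k+|X_{(k)}|^2)\}^{1/2}$, leaving the rest unchanged. Then $d$ is improved if each shrunken block satisfies one of the following:*

1. *$0<a_k\le2$ and $b_k\ge16$;*
2. *$\|x\|_k^2=x'A_kx$, $\ 0<a_k\le2(m_k-2)$ and $b_k\ge a_k$, where $m_k=\operatorname{tr}(A_k)/\lambda_{\max}(A_k)$.*

The second condition has the form of Bock's (1975) condition for estimating a mean.

**Proof of Theorem 5:** First consider a single block and drop the subscript. Case 1 is Theorem 1.

In case 2, scale $A$ so that $\lambda_{\max}(A)=1$ and $\operatorname{tr}A=m>2$. Put
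$$D=b+|X|^2,\qquad w=X'AX/D<1,\qquad z=X'A^2X/D.$$
The Cauchy–Schwarz inequality gives $z\ge w^2$. Two applications of Stein's identity give
$$\begin{aligned}E[w(X'AX-\theta'A\theta)]&=E[mw+2X'A\nabla w-\operatorname{tr}(A\nabla^2w)]\\&=E\Big[mw+4z-4w^2+\frac{8z+2mw-8w^2-2\operatorname{tr}A^2}{D}\Big].\end{aligned}$$
In coordinates that diagonalize $A$, Stein's identity also gives
$$E[X_l(X_l-\theta_l)/D]=E[1/D-2X_l^2/D^2].$$
Moreover $\theta_lE[X_l/D]\ge0$, because $D$ is even in $X_l$. Summing with the squared eigenvalues as weights yields $E[\operatorname{tr}(A^2)/D]\le E[z+2z/D]$. Therefore
$$E[w(X'AX-\theta'A\theta)]\ge E[(mw-2w^2)(1+2/D)]\ge(m-2)Ew.$$
The smoothed estimate is $X'AX-aw$, so $G\ge aE[2(m-2)w-aw^2]>0$.

Next, shrinkage does not increase the absolute bias of a block. Let $B\ge0$ be the original bias, and let $H=E[(1-\lambda^2)\|X\|^2]\ge0$ be its reduction. We need $H\le2B$. In case 2, $H\le a\le2m=2B$. In case 1 the claim is clear if $\|\theta\|=0$. Otherwise, with $t$, $U$ and $\epsilon$ as in the proof of Theorem 1,
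$$2B-H=E[(2-\epsilon)\|X\|^2]-2t^2\ge E[(2-\epsilon)U^2]-2t^2\ge2-a\ge0.$$

The blocks are independent. The total risk is thus the sum of the block risks plus the products of the biases over ordered pairs of distinct blocks. The first sum decreases strictly, and no product increases. □

Consider independent errors of equal variance. If the blocks are the levels of an orthonormal wavelet transform, case 1 gives one smoother that improves the squared Besov $B^s_{q,2}$ sequence distances for all $s$, all $1\le q\le\infty$ and all pairs. For two curves, one may instead keep the range of a basis smoother fixed and shrink its orthogonal complement. This gives a rule of the kind studied by Hitchcock et al. (2006).

The gain from (1) has a simple form under normal errors when all signals coincide. The length and direction of $X$ are then independent. For every squared seminorm, the ratio of smoothed-data risk to observed-data risk is
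$$\frac{E[\lambda^4|X|^4]}{E|X|^4}=E\Big(1-\frac a{b+\chi^2_{p+4}}\Big)^2.$$
For two curves on 30 points, the fully general choice $a=2$, $b=16$ gives a ratio of about $0.92$. The choice $a=b=56$, which case 2 permits for the squared Mahalanobis distance, gives about $0.14$. For fixed $a$ and $b$, the relative gain is of order $1/p$.

## 7 Discussion

Under normal errors with known covariance, one set of smoothed curves can be strictly better than the observed curves for every squared norm and every pair. Four moments are enough for the same conclusion, with less explicit constants. For normal errors on at least two measurement points, the exponent $5/3$ is the exact boundary among all procedures.

These results compare smoothed curves with observed curves. They do not say that (1) is the best estimator of any single dissimilarity, and a correction designed for one metric can gain much more. Nor do they show that a clustering becomes more accurate. Rule (1) multiplies all distances by a common factor, so a scale-invariant algorithm returns the same partition. The improvement is in the numerical values of the dissimilarities. The blockwise rule does change relative distances, at the price of a narrower class.

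Two questions remain open. One is the largest gain compatible with improving all of $\mathcal D_2$. The other is whether a comparable guarantee exists for nonconvex criteria, such as single-linkage heights or distances computed after time warping.

## A Proof of Lemma 2

Let $(x)_k$ denote the rising factorial, and define
$$L(x)=\sum_{k\ge0}\frac{(\alpha/2)_k^2}{k!}(x/2)^{-k}I_{\alpha+k}(x).$$
For $k\ge1$, termwise integration gives
$$(x/2)^{-k}I_{\alpha+k}(x)=\frac1{(k-1)!}\int_0^1(1-y)^{k-1}y^{\alpha/2}I_\alpha(x\sqrt y)\,dy.$$
So $L(x)-I_\alpha(x)$ is a positive mixture of the functions $I_\alpha(x\sqrt y)$. We show below that $I_0-L$ is bounded. Fubini's theorem and the hypothesis then give $\int g(r)L(rt)dr\ge\int g(r)I_\alpha(rt)dr$, and the lemma follows.

Expand each Bessel function, and use Gauss's sum
$${}_2F_1(\alpha/2,\alpha/2;j+\alpha+1;1)=\frac{j!\,\Gamma(j+\alpha+1)}{\Gamma(j+\alpha/2+1)^2}.$$
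This gives
$$L(x)=\sum_{j\ge0}\frac{(x/2)^{2j+\alpha}}{\Gamma(j+\alpha/2+1)^2}.$$
Hence $L(0)=0$ and $L''+L'/x-L=c_\alpha x^{\alpha-2}$, where $c_\alpha=2^{2-\alpha}/\Gamma(\alpha/2)^2$.

The homogeneous equation has solutions $I_0$ and $K_0$, with $I_0'K_0-I_0K_0'=1/x$. No nonzero combination of them vanishes at the origin. Variation of constants therefore gives
$$L(x)=c_\alpha\Big\{I_0(x)\int_0^xK_0(y)y^{\alpha-1}dy-K_0(x)\int_0^xI_0(y)y^{\alpha-1}dy\Big\}.$$
Since $\int_0^\infty K_0(y)y^{\alpha-1}dy=1/c_\alpha$,
$$I_0(x)-L(x)=c_\alpha\Big\{I_0(x)\int_x^\infty K_0(y)y^{\alpha-1}dy+K_0(x)\int_0^xI_0(y)y^{\alpha-1}dy\Big\}.$$
As $x\to\infty$, $I_0(x)\sim e^x(2\pi x)^{-1/2}$ and $K_0(x)\sim e^{-x}\{\pi/(2x)\}^{1/2}$, so the right side is $O(x^{\alpha-2})$. The left side is continuous on $[0,\infty)$, and $\alpha\le2$. It is therefore bounded. □

## B Proofs of Lemmas 3 and 4

**Proof of Lemma 3:** Let $h_k=\min_{[1,k]}h>0$. Take a large integer $k$ with $h_{k+1}<h_k$, and let $s\in(k,k+1]$ attain $h_{k+1}$. The hypothesis gives
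$$h_{k+1}\ge h_{k+1}P(T\le s-k)+h_kP(s-k<T\le s-1).$$
Rearranging,
$$h_{k+1}\ge h_k\Big\{1-\frac{P(T>k-1)}{P(T>1)}\Big\}.$$
This also holds when $h_{k+1}=h_k$. Since $\sum_kP(T>k-1)<\infty$, the sequence $h_k$ has a positive limit. □

**Proof of Lemma 4:** The use of a differential inequality for a bias function goes back to Hodges and Lehmann (1951). The logarithmic cutoff is in the spirit of Blyth (1951) and Brown (1971).

Put $y=t^qf$ and multiply (12) by $t^q$. The quadratic term becomes $t^{-3q}y^2/(4\alpha)$. The condition $\alpha\le5/3$ says exactly that $3q\le1$. Thus, for large $t$,
$$y'+qt^{q-1}f''\ge\frac{y^2}{4\alpha t}-Ct^{q+\alpha-5}.\tag{17}$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For large $A$ and $M>2A$, set
$$\psi(t)=\chi(t/A)\{1-\chi(\log t/\log M)\},\qquad\phi=\psi^4.$$
Then $|\psi'|\le C/t$ and $|\psi''|\le C/t^2$. On $[M,M^2]$ we have the stronger bound $|\psi'|\le C/(t\log M)$. Here and below, constants do not depend on $A$ or $M$.

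Multiply (17) by $\phi$ and integrate by parts. Since $|t^{-q}(t^{q-1}\phi)''|\le C\psi^2t^{-3}$,
$$\int_A^{2A}\phi'y\,dt+\int\frac{\psi^4y^2}{4\alpha t}dt\le C\int_M^{M^2}\frac{\psi^2y}{t\log M}dt+C\int_A^{M^2}\frac{\psi^2y}{t^3}dt+CA^{q+\alpha-4}.$$
By the arithmetic–geometric mean inequality, each of the first two terms on the right is at most half of the quadratic integral on the left, plus a remainder. The remainders are $C/\log M$ and $CA^{-4}$, respectively.

On $[A,2A]$, the function $\phi'$ is a probability density, and $y\ge cA^{q-\alpha}$. Letting $M\to\infty$ gives
$$cA^{q-\alpha}\le CA^{-4}+CA^{q+\alpha-4}.$$
This fails for large $A$, because $q-\alpha\ge-4/3$ and $\alpha<2$. □

## C Subspace Shrinkage Under Dependent Errors

We verify the claim made in Section 1. Let $\hat\theta=\theta+Z\sim N(\theta,\Sigma)$ be the difference of two curves, with $\Sigma$ positive definite. Let $S$ be an orthogonal projection of rank $k$, with $n-k>4$. Up to a constant factor, the estimator of Hitchcock et al. (2006) is $\hat\theta'\hat\theta-h$, where
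$$h=2a-\frac{a^2}{\hat\theta'(I-S)\hat\theta},\qquad a>0.$$
Its risk minus that of $\hat\theta'\hat\theta$ is $Eh^2-2E[h(2\theta'Z+Z'Z)]$.

If $S\Sigma\ne\Sigma S$, choose $v$ with $Sv=v$ and $(I-S)\Sigma v\ne0$. Replacing $\theta$ by $\theta+sv$ leaves $h$ unchanged as a function of $Z$. The risk difference is therefore affine in $s$, with slope
$$-4E[h\,v'Z]=-4(\Sigma v)'\nabla_\theta E_\theta h.$$
Domination would require this slope to vanish at every $\theta$. Then $E_\theta h$ would be constant along the direction $\Sigma v$. But $E_\theta h<2a$ everywhere, and it tends to $2a$ in that direction. So, for every such grid and every $a>0$, some signal makes the smoothed estimator worse. □
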